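\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Question}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\mult{\mathsf{Mult}}
\def\RB{\mathbb{R}}
\def\tO{\tilde{O}}
\def\tK{\tilde{K}}
\def\eps{\epsilon}

\title{The Query Complexity of SPSD Matrix Approximation\\ in Every Schatten Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel approximation methods try to compute a nearly optimal rank-$k$ approximation of an $n\times n$ symmetric positive semi-definite (SPSD) matrix from few of its entries. The number of entries needed for $1+\eps$ relative error is known for the Frobenius norm. We determine it for every fixed Schatten $p$-norm, simultaneously in $n$, $k$ and $\eps$. Up to logarithmic factors and the trivial cap $n^2$, it is
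\[
\frac{nk}{\eps}\quad(1\le p\le2),\qquad\qquad
n^{2-2/p}\Big(\frac k\eps\Big)^{2/p}+\frac{n^{1-2/p}k^{1+2/p}}{\eps^2}\quad(2\le p<\infty).
\]
For $p>2$ the first term is the cost of finding the leading eigenvectors, and the second is the cost of deciding which of them to keep. One algorithm, which we call the \emph{debiased model}, attains all of these bounds. It estimates eigenvalues more accurately than it knows the eigenvectors, by solving a small rational eigenvalue problem. The lower bounds hold for all adaptive randomized algorithms. For fixed $\eps$ we also determine the complexity for every unitarily invariant norm.
\end{abstract}

\section{Introduction}

Kernel PCA, spectral clustering and Gaussian process regression all start from an $n\times n$ SPSD matrix $K$. Each entry costs one kernel evaluation, so for large $n$ even forming $K$ is too expensive. The usual remedy is a low-rank approximation built from a small part of $K$.

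The Nystr\"om method \cite{WS} reads only a few columns, but it needs $\Omega(\sqrt{nk/\eps})$ of them to reach $1+\eps$ relative error in the Frobenius norm \cite{WZ}. Wang, Zhang and Zhang \cite{WZZ} asked whether this accuracy is possible at a cost linear in $n$. Their fast model achieves it once a good sketch of $K$ is supplied. Musco and Woodruff \cite{MW} removed the need for a supplied sketch and proved that $\Omega(nk/\eps)$ entries are necessary. Bakshi, Chepurko and Woodruff \cite{BCW} matched this bound up to logarithmic factors.

A Frobenius norm guarantee says little when the spectrum has a long tail. Suppose $K$ has one eigenvalue $n^{1/3}$ and all others equal to one. Then the zero matrix is a $(1+o(1))$-optimal rank-one approximation. Schatten $p$-norms with larger $p$ give more weight to the leading eigenvalues, and in this example $p=4$ already forces the algorithm to find the top eigenvector. The stronger guarantee has a price. Epperly \cite[Section~11.2]{Ep1} discusses the approximation problem for $p>1$ and proves an $\Omega(n^{2-2/p})$ lower bound. We ask for the exact price.

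\begin{question}\label{q}
Fix a unitarily invariant norm $\Phi$, a rank $k$ and an accuracy $\eps$. How many entries of an arbitrary SPSD matrix $K$ must be read to produce, with probability $2/3$, a matrix $B$ that meets the following requirements?
\begin{enumerate}
\item[R1] The rank of $B$ is at most $k$.
\item[R2] $\Phi(K-B)\le(1+\eps)\,\Phi(K-K_k)$, where $K_k$ is the best rank-$k$ approximation.
\end{enumerate}
\end{question}

\subsection{Main Results}

For the Schatten $p$-norm we show that the answer is, up to logarithmic factors,
\begin{equation}\label{eq:Qp}
Q_p=\begin{cases}
\min\{n^2,\ nk/\eps\}, & 1\le p\le 2,\\[1mm]
\min\big\{n^2,\ n^{2-2/p}(k/\eps)^{2/p}+n^{1-2/p}k^{1+2/p}/\eps^2\big\}, & 2<p<\infty .
\end{cases}
\end{equation}
Theorem~\ref{thm:upper} gives the upper bound. Its output is SPSD, and its running time exceeds the number of queries by a factor of at most $\tO(k/\eps^2)$. Theorem~\ref{thm:lower} gives the lower bound for small $\eps$ and $k=O(n/\log n)$, losing one logarithm.

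The case $p>2$ has two features that are absent at $p=2$. First, for large $n$ the dependence on the accuracy improves from $\eps^{-1}$ to $\eps^{-2/p}$. Second, a new regime appears. The last term of \eqref{eq:Qp} dominates, and is below $n^2$, when
\[
\eps^{-2p/(p+2)}<n/k<\eps^{-(2-2/p)} .
\]
This interval is nonempty exactly when $p>2$. At the other end of the scale, our lower bound for $p=1$ shows that Nystr\"om methods are nearly optimal in the nuclear norm among all algorithms.

For fixed $\eps$, Theorem~\ref{thm:ui} answers Question~\ref{q} for every unitarily invariant norm. The answer depends only on the values of the norm on orthogonal projectors.

\subsection{Paper Organization}

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} presents the debiased model, its error bounds and the lower bounds. Section~\ref{sec:ui} treats general norms. All proofs are in the appendices.

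\section{Notation}\label{sec:notation}

The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $\lambda_i=\lambda_i(K)$. We write $\|A\|$, $\|A\|_F$ and $\|A\|_p=(\sum_i\sigma_i(A)^p)^{1/p}$ for the spectral, Frobenius and Schatten norms, and $|A|=(A^TA)^{1/2}$. The $j$-th row and column are $A_{j:}$ and $A_{:j}$. The \emph{row distribution} of $A\ne0$ gives mass $\|A_{j:}\|^2/\|A\|_F^2$ to $j$. For a unitarily invariant norm $\Phi$, let $\phi(m)$ be its value on an orthogonal projector of rank $m$.

Let $L=\lceil\log_2n\rceil+1$. The letters $C$ and $C_p$ denote sufficiently large constants, the latter depending on $p$. Both $a\lesssim b$ and $a=\tO(b)$ mean $a\le L^Cb$. In statements that involve $p$, the exponent may depend on $p$. ``With high probability'' (w.h.p.) means with failure probability at most $(2n)^{-C}$ for any desired constant $C$.

Queries may be adaptive. Running times count exact arithmetic operations, and a dense eigenvalue problem is charged cubic time. We use the inequalities of Weyl and Mirsky, interlacing, pinching and the Davis--Kahan theorem as in \cite{Bh}.

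\section{Related Work}\label{sec:related}

\subsection{Most Relevant Work}

For $p=2$, the bounds $\Omega(nk/\eps)$ and $\tO(nk/\eps)$ are due to \cite{MW} and \cite{BCW}. For $p=1$, the upper bound $\tO(nk/\eps)$ is attained by the Nystr\"om method with ridge leverage score sampling \cite{MM}; see \cite{CETW,Ep2} for randomly pivoted Cholesky. For $p>2$ there is the lower bound $\Omega(n^{2-2/p})$ of \cite[Proposition~11.4]{Ep1}. We know of no earlier pair of matching bounds for general algorithms when $p\ne2$.

A key step of \cite{BCW} finds, from $\tO(ns)$ entries, a subspace with spectral error $O(\|K-K_s\|_F/\sqrt s)$. Our Lemma~\ref{lem:deflate} is a version of this guarantee with an additional entrywise certificate. A guarantee of this kind already yields our upper bounds for fixed $\eps$. The rest of our algorithm is needed for the sharp dependence on $\eps$.

We borrow four further ideas.
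\begin{itemize}
\item Sampling columns by their squared length through rejection is due to Bhattacharjee, Epperly, Musco and Tian \cite{BEMT}. We apply it to indefinite residuals.
\item Estimating a small core matrix from a second sample is the idea of the fast model \cite{WZZ}. Lemma~\ref{lem:core} does this in the spectral norm.
\item Reducing an eigenvalue problem to a rational one by a Schur complement is classical \cite{Lo}.
\item Our first hard distribution generalizes the one used for kernel $k$-means by Fern\'andez, Woodruff and Yasuda \cite{FWY}.
\end{itemize}

\subsection{Less Relevant Work}

Schatten norm approximation of general matrices has been studied in input-sparsity time \cite{LW} and in the matrix-vector model \cite{BClW,Zh}. On a dense matrix these algorithms read all $n^2$ entries. Chen, Cheng and Fan \cite{CCF} showed that independent, unsymmetrized noise reduces the bias of eigenvalue estimates. They work with an incoherent low-rank signal, whereas our input is arbitrary.

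\section{The Debiased SPSD Matrix Approximation Model}\label{sec:model}

The model has two integer parameters with $2k\le c\le s\le n$. The parameter $c$ is a working rank, and $\tO(s)$ is the average number of entries read per row.

\subsection{Motivation}

The following discussion is informal. Take $k=1$ and $p>2$, and scale $K$ so that the optimal error is one. With $\tO(ns)$ entries we can learn $K$ up to spectral error $\delta\approx n^{1/2-1/p}/\sqrt s$. If the error in the top eigenvector is spread over many directions, it only adds a singular value of size $\delta$ to the residual. This costs $\delta^p$, which suggests taking $\delta=\eps^{1/p}$.

The difficulty arises when $\lambda_1$ and $\lambda_2$ are both close to one. Rayleigh quotients of the approximate eigenvectors are biased by about $\delta^2$. We may therefore keep the wrong vector and lose $\delta^2\gg\eps$.

To remove the bias, let $V$ have orthonormal columns, and put
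\begin{equation}\label{eq:blocks}
\Pi=I-VV^T,\qquad H=V^TKV,\qquad G=\Pi KV,\qquad D=\Pi K\Pi .
\end{equation}
Every eigenpair $(\theta,z)$ of $K$ with $\theta>\|D\|$ satisfies
\[
\big(H+G^T(\theta I-D)^{-1}G\big)y=\theta y,\qquad z=Vy+(\theta I-D)^{-1}Gy .
\]
The prototype and fast models of \cite{WZZ} compute or estimate $H$ alone. We also estimate the second term, by expanding it in the moments $G^TD^aG$ and using an independent sample for each factor. The moments are small matrices, and they can be estimated much more accurately than $G$ itself.

\subsection{Error Analysis}

The next theorem is proved in Appendix~\ref{app:main}. The algorithm does not depend on the norm.

\begin{theorem}[Main Result]\label{thm:main}
Let $K$ be any $n\times n$ SPSD matrix, let $2k\le c\le s\le n$, and put
\[
\delta_*=\lambda_{c+1}+\|K-K_c\|_F/\sqrt s .
\]
Algorithm~\ref{alg} reads $\tO(ns)$ entries, takes $\tO(nsc)$ time, and returns an SPSD matrix $B$ of rank at most $k$ in factored form. With probability at least $0.9$, all of the following hold.
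\begin{enumerate}
\item For every unitarily invariant norm, $\Phi(K-B)\le\Phi(K-K_k)+\tO(\delta_*)\,\phi(k)$.
\item Let $p\ge1$ and $\rho=\|K-K_k\|_p$. If $x\in(0,1]$ satisfies $k^{1/p}\delta_*\le x\rho$, then
\[
\|K-B\|_p^p-\rho^p\ \lesssim\ \Big(x^p+\frac ks+x\sqrt{\frac kn}+x^2\sqrt{\frac ks}\,\Big)\rho^p .
\]
\end{enumerate}
\end{theorem}

Part~1 gives relative error $\tO(x)$ in the Schatten norm. In Part~2 the terms of order $x$ and $x^2$ carry the small factors $\sqrt{k/n}$ and $\sqrt{k/s}$. Choosing $c$ and $s$ gives the following theorem, proved in Appendix~\ref{app:upper}.

\begin{theorem}[Upper Bound]\label{thm:upper}
Fix $p\in[1,\infty)$. For all $k<n$ and $\eps\in(0,1)$, one can compute from $\tO(Q_p)$ entries, in $\tO(Q_p\,k/\eps^2)$ time, an SPSD matrix $B$ of rank at most $k$ such that $\|K-B\|_p\le(1+\eps)\|K-K_k\|_p$ with probability at least $0.9$.
\end{theorem}

\subsection{Algorithm and Time Complexity}

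The algorithm is assembled from three lemmas, whose constructive proofs are in Appendix~\ref{app:lemmas}. Each procedure reads $\tO(ns)$ entries and takes $\tO(nsc)$ time.

\begin{lemma}[Deflation]\label{lem:deflate}
With probability at least $0.98$, one can compute a symmetric $\tK$ of rank at most $c$, a number $\delta\lesssim\delta_*$, and a vector $w\ge0$ such that $E=K-\tK$ and $f=\sum_iw_i/\sqrt n$ satisfy
\begin{equation}\label{eq:cert}
E_{ij}^2\le w_iw_j\ \text{ for all }i,j,\qquad \|E\|_F\le f\le\sqrt s\,\delta,\qquad \|E\|\le\delta .
\end{equation}
\end{lemma}

Let $\tau=\lambda_{k+1}(\tK)/2$. When $\tau$ is comparable to $\delta$, truncating $\tK$ is accurate enough. For the next two lemmas assume instead that
\begin{equation}\label{eq:sep}
\tau>L^{C_0}\delta>0 ,
\end{equation}
where $C_0$ is a large absolute constant. No factor hidden in our analysis of this case depends on $C_0$. We may therefore take any quantity that is $\lesssim\delta/\tau$ to be smaller than $1/(100L)$.

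Let $V\in\RB^{n\times r}$ hold the eigenvectors of $\tK$ with eigenvalue at least $\tau$, so that $k<r\le c$. Then $G=\Pi EV$, and the blocks \eqref{eq:blocks} satisfy
\[
\|G\|\le\delta,\qquad 0\preceq D\preceq(\tau+\delta)I,\qquad H\succeq(\tau-\delta)I .
\]
Define $J=3L$, $G_a=(D/\tau)^aG$ and $M_a=G^TG_a$.

\begin{lemma}[Core Matrix]\label{lem:core}
One can compute a symmetric $\hat H$ such that w.h.p.\ $\|\hat H-H\|\lesssim\delta\sqrt{r/n}$.
\end{lemma}

\begin{lemma}[Moments]\label{lem:moments}\
\begin{enumerate}
\item Given $Y\in\RB^{r\times h}$ with $h\le r$ and $\|Y\|\le2$, one can compute $X_0,\dots,X_J$ such that for each fixed unit vector $u$, w.h.p.\ for all $a\le J$,
\[
\|X_a-G_aY\|\lesssim\delta,\qquad \|u^T(X_a-G_aY)\|\lesssim\delta\sqrt{h/s}.
\]
\item One can compute symmetric $\hat M_0,\dots,\hat M_J$ such that w.h.p.\ $\|\hat M_a-M_a\|\lesssim\delta^2\sqrt{r/s}$ for all $a\le J$.
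\end{enumerate}
\end{lemma}

Put $\hat M_a=0$ for $a>J$. For $z,z'\ge\tau_0:=(1-1/J)\tau$ define the $r\times r$ matrices
\[
F(z)=\hat H+\sum_{a\ge0}\frac{\tau^a\hat M_a}{z^{a+1}}-zI,\qquad
\Psi(z,z')=\sum_{a,b\ge0}\frac{\tau^{a+b}\hat M_{a+b}}{z^{a+1}z'^{\,b+1}} .
\]
Appendix~\ref{app:main} shows that there are numbers $\theta_1\ge\dots\ge\theta_r>\tau_0$ and vectors $y_1,\dots,y_r$ with
\begin{equation}\label{eq:rational}
F(\theta_i)y_i=0,\qquad y_i^T\big(I+\Psi(\theta_i,\theta_j)\big)y_j=\mathbf 1[i=j].
\end{equation}
Since $-z^{J+1}F(z)$ is a monic matrix polynomial, they can be found from a block companion matrix of order $(J+2)r$ in $\tO(c^3)$ time.

\begin{algorithm}[ht]
\caption{The Debiased SPSD Matrix Approximation Model.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} entry access to $K$, and integers $2k\le c\le s\le n$.
\STATE Compute $\tK$, $\delta$ and $w$ by Lemma~\ref{lem:deflate}.
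\STATE If \eqref{eq:sep} fails, return the best rank-$k$ approximation of the positive part of $\tK$.
\STATE Compute $\hat H$ by Lemma~\ref{lem:core} and $\hat M_0,\dots,\hat M_J$ by Lemma~\ref{lem:moments}(2).
\STATE Solve \eqref{eq:rational}. Set $Y=[y_1,\dots,y_k]$ and $\Theta=\diag(\theta_1,\dots,\theta_k)$.
\STATE With fresh randomness, compute $X_0,\dots,X_J$ for this $Y$ by Lemma~\ref{lem:moments}(1).
\STATE {\bf Output:} $B=\hat Z\Theta\hat Z^T$, where $\hat Z=VY+\sum_{a=0}^J\tau^aX_a\Theta^{-a-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Lower Bound}

No algorithm does substantially better, even with unlimited computation and a nonsymmetric output. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $p\in[1,\infty)$, and let $\eps\le1/C_p$ and $k\le n/(C_pL)$. Suppose that on every SPSD input a randomized algorithm reads at most $Q$ entries and, with probability at least $2/3$, returns $B$ of rank at most $k$ with $\|K-B\|_p\le(1+\eps)\|K-K_k\|_p$. Then $Q\ge Q_p/(C_pL)$.
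\end{theorem}

\section{Extension to Unitarily Invariant Norms}\label{sec:ui}

For a unitarily invariant norm $\Phi$ on $n\times n$ matrices, define
\[
s_\Phi=\max_{k\le m\le n}\ m\,\frac{\phi(k)^2}{\phi(m)^2}.
\]

\begin{theorem}\label{thm:ui}
The requirements of Question~\ref{q} can be met with $\tO(ns_\Phi/\eps^2)$ entries for every $\eps\in(0,1]$. If $k\le n/(CL)$, then $ns_\Phi/(CL)$ entries are necessary even for $\eps=1$. The constants do not depend on $\Phi$.
\end{theorem}

The proof is in Appendix~\ref{app:ui}. For fixed $\eps$, the theorem says that $\tO(nk)$ entries suffice exactly when $\phi(m)/\phi(k)\gtrsim\sqrt{m/k}$ for all $m\ge k$. In other words, the norm must grow on projectors at least as fast as the Frobenius norm. As further examples, the spectral norm has complexity $\tilde\Theta(n^2)$, and the Ky Fan $j$-norm with $j\ge k$ has complexity $\tilde\Theta(nk+n^2k^2/j^2)$.

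\section{Concluding Remarks}

We have determined, up to logarithmic factors, how many entries relative-error SPSD approximation requires in each Schatten norm. The results are theoretical. We have not optimized the logarithmic factors or analyzed rounding errors, and we make no claim about practical speed. The sharp dependence on $\eps$ for general unitarily invariant norms remains open.

\appendix

\section{Proofs of Lemmas \ref{lem:deflate}, \ref{lem:core} and \ref{lem:moments}}\label{app:lemmas}

We use the matrix Bernstein inequality \cite{Tr} in the following form. Let $A_i$ be independent random matrices with at most $n$ rows and columns. Suppose that $\|A_i\|\le b$, and that $\sum\mathbb E A_iA_i^T$ and $\sum\mathbb E A_i^TA_i$ have norm at most $v^2$. Then w.h.p.\ $\|\sum(A_i-\mathbb EA_i)\|\le CL(v+b)$.

\subsection{Key Lemma}

Assume \eqref{eq:cert} with $f>0$, and put $\pi_j=\|E_{:j}\|^2/f^2$, so that $\sum_j\pi_j\le1$. An entry of $E$ costs one query and $O(c)$ time. Following \cite{BEMT}, a \emph{proposal} draws $i$ and $j$ independently with probabilities proportional to $w$, and keeps $j$ with probability $E_{ij}^2/(w_iw_j)$. It keeps a given index $j$ with probability $\pi_j/n$.

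Given a distribution $q$ and an integer $m\ge s$, keep $m$ independent draws from $q$, and also make $mn$ proposals. The expected number of times that $j$ is kept is
\[
\nu_j=m(q_j+\pi_j).
\]
W.h.p.\ only $O(m+L)$ indices are kept, and we abort otherwise. We read the kept columns, which reveals their $\nu_j$. Let $S$ be diagonal, with $S_{jj}$ equal to the number of times $j$ was kept divided by $\nu_j$, and $S_{jj}=0$ if $\nu_j=0$. We then know $ES$.

\begin{lemma}\label{lem:sample}
Let $X$ and $Y$ be fixed matrices with $n$ rows and at most $n$ columns. Suppose $\|X_{j:}\|^2\le\alpha^2\nu_j$ and $\|Y_{j:}\|^2\le\beta^2\nu_j$ for all $j$. Then w.h.p.
\[
\|Y^T(S-I)X\|\le CL\big(\alpha\|Y\|+\beta\|X\|+\alpha\beta\big).
\]
If $Y$ has one column, the term $\beta\|X\|$ can be omitted, and $\mathbb E\|Y^T(S-I)X\|^2\le\alpha^2\|Y\|^2$.
\end{lemma}

\begin{proof}
The matrix $Y^TSX$ has mean $Y^TX$. It is a sum of independent terms, each equal to zero or to some $Y_{j:}^TX_{j:}/\nu_j$, and hence of norm at most $\alpha\beta$. The two sums of second moments are
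\[
\sum_j\frac{\|X_{j:}\|^2}{\nu_j}Y_{j:}^TY_{j:}\preceq\alpha^2Y^TY,\qquad
\sum_j\frac{\|Y_{j:}\|^2}{\nu_j}X_{j:}^TX_{j:}\preceq\beta^2X^TX .
\]
They have the same trace. If $Y$ has one column, this trace is at most $\alpha^2\|Y\|^2$, which also bounds the variance. Bernstein's inequality completes the proof.
\end{proof}

For $X$ with $h$ columns, define $\mult(X)=ESX$ with a fresh $S$. Here $q$ is the average of the row distribution of $X$ and a \emph{base distribution} $q^0$, which is uniform unless stated otherwise. We may then take $\alpha=\|X\|\sqrt{2h/m}$. For $Y=EZ$ we may take $\beta=\|Z\|f/\sqrt m$. Thus for $m=s\ge h$ and each fixed vector $z$, w.h.p.
\begin{equation}\label{eq:mult}
\|E(S-I)X\|\lesssim\delta\|X\|,\qquad \|z^TE(S-I)X\|\lesssim\delta\|z\|\|X\|\sqrt{h/s}.
\end{equation}
The procedure itself does not use the value of $\delta$.

\subsection{Proof of Lemma~\ref{lem:deflate}}

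Write $F_c=\|K-K_c\|_F$. We start from the following known result \cite{MM}; see also \cite{Ep2}. With $\tO(nc)$ entries and $\tO(nc^2)$ time, one obtains with probability $0.99$ a Nystr\"om approximation $0\preceq K^0\preceq K$ of rank $O(cL)$ whose residual $R=K-K^0$ satisfies $\tr R\le C\sum_{i>c}\lambda_i$. In particular $\tr R\le C\sqrt nF_c$.

Initialize $\tK$ to the best rank-$c$ approximation of $K^0$, so that $\|E\|\le\lambda_{c+1}+C\sqrt nF_c$. Then repeat the following two steps $L$ times.

\emph{Certification.} Let $w^0_i=R_{ii}+|K^0-\tK|_{ii}$ and $W=\sum_iw_i^0$. The Cauchy--Schwarz inequality gives $E_{ij}^2\le w_i^0w_j^0$. If $W=0$, then $\tK=K$ and we stop with $\delta=0$.

Otherwise, a proposal based on $w^0$ succeeds with probability $a=\|E\|_F^2/W^2$. Make $CnL$ proposals, and let $\hat a$ be the success frequency plus $1/n$. W.h.p.\ $\hat a$ is within a factor two of $a+1/n$. Put $w=\sqrt{2n\hat a}\,w^0\ge w^0$. Then
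\[
\|E\|_F\le f\le2\big(\|E\|_F+W/\sqrt n\big).
\]
Since $\sigma_{i+c}(E)\le\lambda_i$, we have $\|E\|_F^2\le2c\|E\|^2+F_c^2$. The matrix $K^0-\tK=E-R$ has rank $h\le\min\{n,O(cL)\}$, so $W\le2\tr R+h\|E\|$. Hence \eqref{eq:cert} holds with
\[
\bar\delta:=\|E\|+f/\sqrt s\ \le\ C\sqrt L\,\big(\|E\|+F_c/\sqrt s\big)
\]
in place of $\delta$. With this constant $C$, put $\kappa=1/(28C\sqrt L)$.

\emph{Update.} In this step take $m=sL^{C_1}$ for a large constant $C_1$. Draw $S$ with uniform $q$, and let $A=ES^{1/2}$. Lemma~\ref{lem:sample} with $X=Y=E$ gives $\|AA^T-E^2\|\le\kappa^2\bar\delta^2$.

Randomized subspace iteration with $O(L)$ steps \cite{HMT} finds, w.h.p.\ and in $\tO(nsc)$ time, a matrix $U$ with $O(c+L)$ orthonormal columns such that $\|(I-UU^T)A\|\le2\sigma_{2c+1}(A)$. Since $\sigma_{2c+1}(E)\le\lambda_{c+1}$, it follows that
\[
\|(I-UU^T)E\|\le2\lambda_{c+1}+3\kappa\bar\delta .
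\]
Lemma~\ref{lem:sample} also gives $\|\mult(U)-EU\|\le\kappa\bar\delta$. Let $K'$ be $\tK$ plus the symmetric part of $UU^T\mult(U)U^T$. Then $\|K-K'\|\le4\lambda_{c+1}+7\kappa\bar\delta$. Replace $\tK$ by the best rank-$c$ approximation of $K'$. The new residual has norm at most
\[
\lambda_{c+1}+2\|K-K'\|\le9\lambda_{c+1}+\tfrac12\|E\|+\tfrac12F_c/\sqrt s .
\]

After $L$ rounds, $\|E\|\le C\delta_*$. Certify once more and draw a new $A$, so that $\big|\|A\|-\|E\|\big|\le\kappa\bar\delta$. The power method gives w.h.p.\ a number $b\in[\|A\|/2,\|A\|]$. Then $\delta=4b+f/\sqrt s$ satisfies \eqref{eq:cert} and $\delta\lesssim\delta_*$. \qed

\subsection{Proof of Lemma~\ref{lem:core}}

We know $V^T\tK V$, so it suffices to estimate $V^TEV$. Write $v_j=V_{j:}^T$. We first construct a distribution $q$ with
\begin{equation}\label{eq:q}
q_j\ge\frac{w_j}{2\sqrt nf},\qquad q_j\ge\frac{\|v_j\|^2}{2Lr},\qquad \sum_j\frac{\pi_j}{q_j}v_jv_j^T\preceq18L^2I .
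\end{equation}
Zero rows are omitted from all such sums.

Start with $V_1=V$. Given $V_t$ with $r_t\ge1$ orthonormal columns, let $q^{(t)}$ be its row distribution, and let
\[
\Gamma=V_t^T\diag\big(\pi_j/q^{(t)}_j\big)V_t,\qquad\text{so that }\tr\,\Gamma\le r_t .
\]
Make $mn$ proposals with $m=CsL$. For each kept index $j$, add $(V_t)_{j:}^T(V_t)_{j:}/(mq_j^{(t)})$ to a sum $\hat\Gamma$. This sum has mean $\Gamma$, and its terms have norm at most $r_t/m$. Apply Bernstein's inequality after conjugating by $(\Gamma+I)^{-1/2}$, and increase $m$ by a factor $O(L)$ if necessary. This gives $\pm(\hat\Gamma-\Gamma)\preceq(\Gamma+I)/2$. Hence $\Gamma\preceq2\hat\Gamma+I$ and $\tr\,\hat\Gamma\le2r_t$.

Split the eigenvectors of $\hat\Gamma$ into $O_1$, with eigenvalues at most $4$, and $O_2$, with the rest. Put $U_t=V_tO_1$ and $V_{t+1}=V_tO_2$. Then
\[
U_t^T\diag\big(\pi_j/q_j^{(t)}\big)U_t\preceq9I,\qquad r_{t+1}<r_t/2 .
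\]
The process ends within $L$ steps, and $[U_1,U_2,\dots]$ equals $V$ times an orthogonal matrix. Let $q$ give weight $1/2$ to the normalized $w$ and weight $1/2$ to the average of the $q^{(t)}$. Each block $\diag(\pi_j/q_j)^{1/2}U_t$ has squared norm at most $18L$. This proves \eqref{eq:q}.

Now draw $ns$ pairs $(i,j)$ from $q\otimes q$, and average the matrices $E_{ij}v_iv_j^T/(q_iq_j)$. Each has mean $V^TEV$. By \eqref{eq:cert} and \eqref{eq:q}, each has norm at most $4Lr\sqrt nf$. Both of its second moments equal
\[
\sum_{i,j}\frac{E_{ij}^2\|v_j\|^2}{q_iq_j}v_iv_i^T\preceq2Lrf^2\sum_i\frac{\pi_i}{q_i}v_iv_i^T\preceq36L^3rf^2I .
\]
Since $r\le s$, Bernstein's inequality bounds the error by $\tO(f\sqrt{r/(ns)})\lesssim\delta\sqrt{r/n}$. Taking the symmetric part does not increase it. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}

Throughout, $m=s$.

\emph{Part 1.} Put $X_{-1}=\tau VY$, and for $0\le a\le J$ put
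\[
X_a=\tau^{-1}\Pi\big(\tK X_{a-1}+\mult(X_{a-1})\big).
\]
Let $S_a$ be the sample used in this step, and let $W_a=\tau^{-1}E(S_a-I)X_{a-1}$. Then $X_a=\tau^{-1}\Pi KX_{a-1}+\Pi W_a$, and therefore
\begin{equation}\label{eq:unroll}
X_a-G_aY=\sum_{b=0}^a(D/\tau)^{a-b}\,\Pi W_b .
\end{equation}
We apply \eqref{eq:mult} to each step, conditionally on the earlier ones. It gives $\|X_0\|\lesssim\delta$. Together with \eqref{eq:sep}, it gives $\|X_a\|\le(1+1/J)\|X_{a-1}\|$ for $a\ge1$. Thus $\|X_a\|\lesssim\delta$ and $\|W_a\|\lesssim\delta$, uniformly in $0\le a\le J$. Since $\|D/\tau\|^a\le3$ for $a\le J$, the first claim follows from \eqref{eq:unroll}. For the second, apply \eqref{eq:mult} with the fixed vectors $z=\Pi(D/\tau)^{a-b}u$. This argument works for any base distribution.

\emph{Part 2.} We first find a base distribution $q^0$ such that, for all $j$ and $0\le a\le J$,
\begin{equation}\label{eq:flat}
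\|(EV)_{j:}\|^2\lesssim r\delta^2(q_j^0+\pi_j),\qquad \|(EG_a)_{j:}\|^2\lesssim r\delta^4(q_j^0+\pi_j).
\end{equation}
Run Part~1 with $Y=I$. For each $a\in\{-1,\dots,J\}$, call $\mult(X_a)$ another $CL$ times. Let $q^0$ be the average of the uniform distribution and the row distributions of the nonzero outputs.

By \eqref{eq:mult}, each output has squared Frobenius norm $\lesssim r\delta^2\|X_a\|^2$. So its $j$-th row has squared norm $\lesssim r\delta^2\|X_a\|^2q_j^0$. By Lemma~\ref{lem:sample}, this row estimates $(EX_a)_{j:}$ with mean squared error at most
\[
2(r/s)\|X_a\|^2\|E_{:j}\|^2\le2r\delta^2\|X_a\|^2\pi_j .
\]
By Markov's inequality and independence, w.h.p.\ for every $j$ and $a$ some call has at most twice this squared error. Hence
\[
\|(EX_a)_{j:}\|^2\lesssim r\delta^2\|X_a\|^2(q_j^0+\pi_j).
\]
For $a=-1$ this is the first half of \eqref{eq:flat}. The second half follows because Part~1 gives
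\[
\|E_{:j}^T(X_a-G_a)\|^2\lesssim\delta^2(r/s)\|E_{:j}\|^2\le r\delta^4\pi_j .
\]

Now run Part~1 afresh with $Y=I$ and base distribution $q^0$. Let $\hat M_a$ be the symmetric part of $V^T\mult(X_a)$, again with base distribution $q^0$. Since $V^TEX_a=G^TX_a$, equation \eqref{eq:unroll} gives
\[
V^T\mult(X_a)-M_a=(EV)^T(S-I)X_a+\tau^{-1}\sum_{b=0}^a(EG_{a-b})^T(S_b-I)X_{b-1}.
\]
We have $\|EV\|\le\delta$, $\|X_a\|\lesssim\delta$, $\|EG_{a-b}\|\le3\delta^2$ and $\|X_{b-1}\|\lesssim\tau$. By \eqref{eq:flat} and Lemma~\ref{lem:sample}, each term has norm $\lesssim\delta^2\sqrt{r/s}$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Key Lemmas}

Assume \eqref{eq:sep} and the conclusions of Lemmas \ref{lem:deflate}, \ref{lem:core} and \ref{lem:moments}(2). Define
\[
\eta=\delta\sqrt{r/n}+(\delta^2/\tau)\sqrt{r/s}\ \le\ 2\delta .
\]
Since $\|M_a\|\le1.01^a\delta^2$ and $(1.01/1.2)^J\le n^{-1/2}$, we have
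\begin{equation}\label{eq:allmoments}
\|\hat M_a-M_a\|\lesssim1.2^a\,\delta^2\sqrt{r/s}\qquad\text{for all }a\ge0 .
\end{equation}

\begin{lemma}\label{lem:exist}
The system \eqref{eq:rational} has a solution, and $\theta_k\ge1.5\tau$. The singular values of $\bar Y=[y_1,\dots,y_r]$ lie in $[0.99,1.01]$.
\end{lemma}

\begin{proof}
Direct expansion gives
\begin{equation}\label{eq:diff}
F(z)-F(z')=(z'-z)\big(I+\Psi(z,z')\big).
\end{equation}
We have $\|\hat M_a\|\lesssim\delta^2$ and $(\tau/\tau_0)^{J+2}\le C$. So by \eqref{eq:sep},
\begin{equation}\label{eq:small}
\sum_{a,b\ge0}\|\hat M_{a+b}\|\,\tau^{a+b}\tau_0^{-a-b-2}\le0.01 .
\end{equation}
Thus $F$ is strictly decreasing in the Loewner order on $[\tau_0,\infty)$. On this interval, $F(z)+zI$ is within $\tO(\delta)$ of $V^T\tK V\succeq\tau I$. In particular $F(\tau_0)\succ0$.

Each function $\lambda_i(F(z))$ therefore has exactly one zero $\theta_i$, and $|\theta_i-\lambda_i(\tK)|\lesssim\delta$. This gives $\theta_k\ge1.5\tau$. The dimension of the kernel of $F(\theta)$ is the multiplicity of $\theta$ among the $\theta_i$. In each kernel choose a basis that is orthonormal for the positive definite matrix $I+\Psi(\theta,\theta)$. For $\theta_i\ne\theta_j$, the orthogonality in \eqref{eq:rational} follows from \eqref{eq:diff}.

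With $\bar\Theta=\diag(\theta_1,\dots,\theta_r)$, the normalization reads
\begin{equation}\label{eq:gram}
\bar Y^T\bar Y+\sum_{a,b\ge0}\tau^{a+b}\,\bar\Theta^{-a-1}\bar Y^T\hat M_{a+b}\bar Y\bar\Theta^{-b-1}=I .
\end{equation}
By \eqref{eq:small}, $\|\bar Y^T\bar Y-I\|\le0.01\|\bar Y\|^2$, which proves the last claim.
\end{proof}

The algorithm's factor $\hat Z$ is an estimate of
\[
Z=VY+\sum_{a\ge0}\tau^aG_aY\Theta^{-a-1}.
\]
Let $P$ be the orthogonal projector onto the range of $Z$. Put $T=(I-P)K(I-P)\succeq0$ and $\Xi=K-T-Z\Theta Z^T$. The next lemma says that $Z$ spans the top eigenspace of a matrix within $\tO(\eta)$ of $K$. No eigenvalue gap is assumed.

\begin{lemma}\label{lem:backward}
The matrix $\Xi$ has rank at most $2k$, and
\[
\|(Z^TZ-I)\Theta\|\lesssim\eta,\qquad\|\Xi\|\lesssim\eta,\qquad\|T\|\le\theta_k+\tO(\eta).
\]
\end{lemma}

\begin{proof}
We have $V^TG_a=0$ and $G_a^TG_b=M_{a+b}$. So $Z^TZ$ is the leading $k\times k$ block of the left side of \eqref{eq:gram}, with $M_{a+b}$ in place of $\hat M_{a+b}$. The first bound now follows from \eqref{eq:allmoments} and $\tau\|\Theta^{-1}\|\le2/3$. In particular $\|Z^TZ-I\|\le0.01$.

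Since $DG_a=\tau G_{a+1}$, we have $\Pi KZ=\Pi Z\Theta$. Since $F(\theta_i)y_i=0$, we have
\[
V^T(KZ-Z\Theta)=(H-\hat H)Y+\sum_{a\ge0}\tau^a(M_a-\hat M_a)Y\Theta^{-a-1}.
\]
Hence $\|KZ-Z\Theta\|\lesssim\eta$. Next,
\[
KP-Z\Theta Z^T=\big[(KZ-Z\Theta)+Z\Theta(I-Z^TZ)\big](Z^TZ)^{-1}Z^T
\]
has rank at most $k$ and norm $\lesssim\eta$. Calling this matrix $A$, we have $\Xi=A+A^T(I-P)$. This proves the claims about $\Xi$.

It remains to show that $Z$ misses no large eigenvalue. Let $Tu=\mu u$ with $\|u\|=1$ and $\mu>\theta_k$. Then $Z^Tu=0$ and $Ku=\mu u+\Xi u$. Put $y=V^Tu$. Multiplying by $\Pi$ and by $V^T$ gives
\[
\Pi u=(\mu I-D)^{-1}(Gy-\Pi\Xi u),\qquad Hy+G^T\Pi u-\mu y=V^T\Xi u .
\]
The first equation gives $\|\Pi u\|\lesssim\delta/\tau$, so $\|y\|\ge0.99$. Substitute it into the second, and use $G^T(\mu I-D)^{-1}G=\sum_a\tau^aM_a\mu^{-a-1}$. This gives $\|F(\mu)y\|\lesssim\eta$.

For $i>k$ define $g_i=y_i^T(I+\Psi(\theta_i,\mu))y$. By \eqref{eq:diff}, $y_i^TF(\mu)y=(\theta_i-\mu)g_i$. Therefore
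\[
(\mu-\theta_k)\|g\|\le\|\bar Y^TF(\mu)y\|\lesssim\eta .
\]
On the other hand, $\|\bar Y^Ty\|\ge0.98$. The first $k$ coordinates of $\bar Y^Ty$ form the vector $Y^Ty=-(\Pi Z)^Tu$, whose norm is $\lesssim\delta/\tau$ and hence at most $0.01$. By \eqref{eq:small}, the remaining coordinates form a vector within $0.02$ of $g$. Thus $\|g\|\ge0.9$, and $\mu-\theta_k\lesssim\eta$.
\end{proof}

The last lemma shows that an error spread evenly over the eigenvectors is cheap.

\begin{lemma}\label{lem:iso}
Let $T'\succeq0$ have orthonormal eigenvectors $u_1,\dots,u_n$. Let $A\succeq0$ have rank at most $k$, with $\|A\|\lesssim\delta$ and $u_i^TAu_i\lesssim\delta k/s$ for all $i$. Then for $p\ge1$,
\[
\|T'+A\|_p^p-\|T'\|_p^p\lesssim k\delta^p+(k/s)\|T'\|_p^p .
\]
\end{lemma}

\begin{proof}
Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $T'$. Put the indices with $t_i\le\delta$ in one block, and split the others according to the intervals $[2^l,2^{l+1})$. There are at most $L+1$ blocks. So $A$ is at most $L+1$ times its block diagonal part in the Loewner order, and we may treat the blocks separately.

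On the block with $t_i\le\delta$, interlacing bounds the increase by $\tO(k\delta^p)$. On block $l$, all eigenvalues remain $\lesssim t_{2^l}$. None of them decreases, and their sum increases by $\lesssim2^l\delta k/s$. The sum of their $p$-th powers thus increases by $\lesssim2^lt_{2^l}^pk/s$. Finally, $\sum_l2^lt_{2^l}^p\le2\|T'\|_p^p$.
\end{proof}

\subsection{Proof of the Theorem}

The costs and the success probability follow from Lemmas \ref{lem:deflate}--\ref{lem:moments}. If $\delta=0$, the output is $K_k$. If \eqref{eq:sep} fails and $\delta>0$, then $\|K-B\|\lesssim\delta$. Moreover $\sigma_{2k+i}(K-B)\le\lambda_{k+i}$ for all $i\ge1$. Both parts of the theorem follow in this case. From now on assume \eqref{eq:sep}.

\emph{The spectrum of $T$.} The nonzero eigenvalues of $Z\Theta Z^T$ are those of $\Theta+\Theta^{1/2}(Z^TZ-I)\Theta^{1/2}$. The second summand is symmetric and similar to $(Z^TZ-I)\Theta$, so its norm is $\lesssim\eta$. By Lemma~\ref{lem:backward}, there is $0\le\eta'\lesssim\eta$ such that the range of $P$ is a top $k$-dimensional eigenspace of
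\[
K'=T+Z\Theta Z^T+\eta'P .
\]
Thus $\lambda_i(T)=\lambda_{k+i}(K')$ for $i\le n-k$. Also $K'-K=\eta'P-\Xi$ has rank at most $3k$ and norm $\lesssim\eta$.

\emph{The output.} Let $T'=T+\delta ZZ^T+|\Xi|$. This matrix is determined before line~6 of the algorithm. Let $\Delta=(\hat Z-Z)\Theta$. The terms with $a>J$ contribute $O(\delta/\sqrt n)$ to $\Delta$. So Lemma~\ref{lem:moments}(1) gives w.h.p.
\[
\|\Delta\|\lesssim\delta,\qquad\|u_i^T\Delta\|\lesssim\delta\sqrt{k/s}
\]
for all vectors $u_i$ of a fixed eigenbasis of $T'$. Expanding $B$, we find
\begin{equation}\label{eq:resid}
K-B=T+\Xi-\Delta Z^T-Z\Delta^T-\Delta\Theta^{-1}\Delta^T\ \preceq\ T'+\Delta\Delta^T/\delta .
\end{equation}

\emph{Part 1.} By \eqref{eq:resid}, $K-B-T$ has rank at most $5k$ and norm $\lesssim\delta$. By Mirsky's inequality, $\Phi(T)\le\Phi(K-K_k)+\Phi(K'-K)$. A matrix of rank $O(k)$ and norm $\lesssim\delta$ has $\Phi$-norm $\lesssim\delta\phi(k)$. This proves Part~1.

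\emph{Part 2.} A symmetric perturbation of rank $O(k)$ and norm $\lesssim\eta$ moves the eigenvalues by amounts $d_i\ge0$ with $\max_i d_i\lesssim\eta$ and $\sum_id_i\lesssim k\eta$. For such $d_i$ and any $t_1\ge t_2\ge\dots\ge0$,
\[
\sum_i(t_i+d_i)^p-\sum_it_i^p\le C_p\sum_id_i\big(t_i^{p-1}+d_i^{p-1}\big)\lesssim\eta\sum_{i\le k}t_i^{p-1}+k\eta^p .
\]
Apply this first to pass from the tail of $K$ to the tail of $K'$, which is the spectrum of $T$. Since $TZ=0$, adding $\delta ZZ^T$ only creates $k$ eigenvalues of size at most $2\delta$. Apply the inequality again to add $|\Xi|$, using $\lambda_i(T+\delta ZZ^T)\le\lambda_{k+i}+\tO(\delta)$. We obtain
\[
\|T'\|_p^p-\rho^p\lesssim k\delta^p+\mathcal E,\qquad\text{where }\mathcal E=\eta\sum_{i=k+1}^{2k}\lambda_i^{p-1}.
\]
The matrix $K-B$ has at most $k$ negative eigenvalues, each of size $\lesssim\delta$. Its positive eigenvalues are controlled by \eqref{eq:resid} and Lemma~\ref{lem:iso} with $A=\Delta\Delta^T/\delta$. Hence
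\begin{equation}\label{eq:master}
\|K-B\|_p^p-\rho^p\lesssim k\delta^p+(k/s)\rho^p+\mathcal E .
\end{equation}

It remains to bound $\mathcal E$. Write $\lambda=\lambda_{k+1}$. Weyl's inequality and \eqref{eq:sep} give $\lambda\ge\delta$, $\tau\ge\lambda/3$ and $\lambda_r\ge\lambda/3$. Put $x_0=k^{1/p}\delta/\rho\lesssim x$.

Suppose first that $r\le2k$. By H\"older's inequality, $\sum_{i=k+1}^{2k}\lambda_i^{p-1}\le k^{1/p}\rho^{p-1}$. So the first term of $\eta$ contributes $\lesssim x_0\sqrt{k/n}$ to $\mathcal E/\rho^p$. For $p\ge2$, the second term contributes
\[
\lesssim\ \rho^{-p}\delta^2\sqrt{k/s}\sum_{i=k+1}^{2k}\lambda_i^{p-2}\ \le\ x_0^2\sqrt{k/s}.
\]
For $p<2$ it contributes $\lesssim\rho^{-p}k\delta^2\lambda^{p-2}\le x_0^p$.

Suppose next that $r>2k$, and put $\zeta=k^{1/p}\lambda/\rho$. From $(r-k)(\lambda/3)^p\le\rho^p$ we get $r\le C_pk\zeta^{-p}$ and $x_0\le\zeta\le3$. Since $\mathcal E\le k\eta\lambda^{p-1}$,
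\[
\mathcal E/\rho^p\lesssim x_0\,\zeta^{p/2-1}\sqrt{k/n}+x_0^2\,\zeta^{p/2-2}\sqrt{k/s}.
\]
Each term is monotone in $\zeta$, so it is largest at $\zeta=x_0$ or $\zeta=3$. At $\zeta=3$ the terms are of order $x_0\sqrt{k/n}$ and $x_0^2\sqrt{k/s}$. At $\zeta=x_0$ each is at most $x_0^{p/2}\sqrt{k/s}\le x_0^p+k/s$. Substituting into \eqref{eq:master} proves Part~2. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\eps'=\eps/L^{C_p}$ and $N=n/k$. We choose $c$ and $s$ so that each term in Theorem~\ref{thm:main}(2) is $O(\eps')$. We use the bound $\lambda_{c+1}\le(c-k)^{-1/p}\rho$.

For $p\le2$, take $c=s=\lceil2k/\eps'\rceil$. Since $\|K-K_c\|_F^2\le\lambda_{c+1}^{2-p}\rho^p$, the value $x=2\eps'^{1/p}$ is admissible. The four terms sum to $O(x^p+k/s)=O(\eps')$, because $x^2\le x^p$.

For $p>2$, take
\[
\xi=\min\{\eps'^{1/p},\ \eps'\sqrt N\},\qquad c=\lceil2k\xi^{-p}\rceil,\qquad s=\lceil2kN^{1-2/p}\xi^{-2}\rceil .
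\]
If $s<n$, then $\xi^p>1/N$, which implies $c\le s$. Since $\|K-K_c\|_F\le n^{1/2-1/p}\rho$, the value $x=2\xi$ is admissible. By definition, $\xi^p\le\eps'$ and $\xi/\sqrt N\le\eps'$. The other two terms satisfy
\[
\frac ks\le(\xi^p)^{2/p}\Big(\frac1N\Big)^{1-2/p}\le\eps',\qquad
\xi^2\sqrt{\frac ks}\le\xi^3N^{1/p-1/2}\le(\xi^p)^{2/p}\Big(\frac{\xi}{\sqrt N}\Big)^{1-2/p}\le\eps' .
\]

In both ranges, $n\min\{s,n\}=\tO(Q_p)$. If $s<n$, then $c=O(k/\eps'^2)$, because either $c=O(k/\eps')$ or $N<\eps'^{-2}$. This gives the time bound. If $s\ge n$, then $n=O(k/\eps'^2)$. In that case we read all of $K$ and return $K_k$ in time $O(n^3)=\tO(Q_pk/\eps^2)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By Yao's principle, it suffices to consider deterministic algorithms on random inputs. We use two distributions. Write $N=n/k$. All other notation in this appendix is local.

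\subsection{Finding the Eigenvectors}

Fix integers $t,d\ge1$ with $td\le N':=N/(CL)$. Give each index $i$, independently and uniformly, a sign $\sigma_i$, a group $a_i\in\{1,\dots,k\}$ and a word $z_i\in\{1,\dots,d\}^t$. Define
\[
K_{ij}=\sigma_i\sigma_j\,\mathbf 1[a_i=a_j]\cdot\#\{l:z_{il}=z_{jl}\}.
\]
Let the columns of $U\in\RB^{n\times k}$ be the normalized signed indicator vectors of the groups, and let $\beta=tn/(kd)$.

\begin{lemma}\label{lem:hard}
Let $k/n\le\gamma<1$. Suppose an algorithm reads $Q\le\gamma^2nkd/t$ entries and outputs an orthogonal projector $P$ of rank $k$. With probability at least $0.9$, we have $\|PU\|_F^2\le200\gamma k$ and $K=U\Lambda U^T+R$, where
\[
\tfrac\beta2I\preceq\Lambda\preceq2\beta I,\qquad 0\preceq R\preceq\tfrac{2\beta}tI,\qquad \mathrm{rank}(R)\le kt(d-1).
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be $t/d$ times the diagonal matrix of group sizes. Then $R$ is the Gram matrix of the independent vectors
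\[
\sigma_i\,e_{a_i}\otimes(e_{z_{i1}}-\mathbf 1/d,\ \dots,\ e_{z_{it}}-\mathbf 1/d).
\]
They lie in a space of dimension $kt(d-1)$. Each has squared norm at most $t$ and second moment at most $I/(kd)$. The scalar and matrix Chernoff bounds \cite{Tr} give the claims on $\Lambda$ and $R$ with probability $0.99$.

Call $i$ \emph{touched} if the algorithm reads a nonzero off-diagonal entry in row or column $i$. Fix $i$ and the data of all other indices, and put $h=\gamma kd/t$. Consider the run in which every off-diagonal query involving $i$ is answered by zero. Since $K_{ii}=t$, this run does not depend on the data of $i$. Each of its first $\lfloor h\rfloor$ such queries is nonzero in $K$ with probability at most $t/(kd)$. So with probability at least $1-\gamma$ they are all zero.

In that event, the true run touches $i$ only if it makes more than $h$ queries involving $i$. At most $2Q/h\le2\gamma n$ indices receive that many queries. The expected number of touched indices is therefore at most $3\gamma n$.

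Write $U=U'+U''$, separating the touched rows from the untouched ones. Condition on the groups, the words, the transcript and the touched signs. Changing untouched signs does not change the transcript, so these signs remain independent and uniform. If all groups have size at least $n/(2k)$, then
\[
\mathbb E\|PU''\|_F^2\le\frac{2k}n\tr P=\frac{2k^2}n,\qquad \|U'\|_F^2\le\frac{2k}n\,\#\{\text{touched indices}\}.
\]
The expectation of $\|PU\|_F^2$ over this event is thus at most $16\gamma k$. Markov's inequality completes the proof.
\end{proof}

Given an output $B$, let $P$ be a rank-$k$ orthogonal projector with $PB=B$. Let $v_i$ be the eigenvectors of $K$. Then
\[
\|K-B\|_p^p\ge\|(I-P)K\|_p^p\ge\sum_i\lambda_i^p\big(1-\|Pv_i\|^2\big)^p\ge\|K\|_p^p-p\|K\|^{p-1}\tr(PK).
\]
On the event of Lemma~\ref{lem:hard}, we have $\lambda_k\ge\beta/2$, $\|K\|\le4\beta$ and $\tr(PK)\le2\beta k(200\gamma+1/t)$. Take $\gamma$ small and $t\ge t_0$, where $\gamma$ and $t_0$ depend only on $p$. Then
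\[
\|K-B\|_p^p-\rho^p\ge\tfrac k2(\beta/2)^p,\qquad \rho^p\le\|R\|_p^p\le ktd\,(2\beta/t)^p .
\]
So the algorithm fails if $d\le t^{p-1}/(C_p\eps)$. For every such pair $(t,d)$ with $t\ge t_0$ and $td\le N'$, we conclude that $Q=\Omega_p(nkd/t)$. We make two choices.

\begin{itemize}
\item The choice $t=t_0$ and $d=\lfloor\min\{1/(C_p\eps),\,N'/t_0\}\rfloor$ gives $Q=\Omega_p(\min\{nk/\eps,\,n^2/L\})$. This proves the theorem for $p\le2$. It also proves it for all $p$ when $\eps N'<t_0^p$.
\item If $p>2$ and $\eps N'\ge t_0^p$, take $t=\lfloor(\eps N')^{1/p}\rfloor$ and $d=\lfloor t^{p-1}/(C_p\eps)\rfloor$. This gives $Q=\Omega_p(n^{2-2/p}(k/\eps)^{2/p}/L)$.
\end{itemize}

\subsection{Choosing among the Eigenvectors}

Let $p>2$. It remains to prove
\begin{equation}\label{eq:second}
Q=\Omega_p\big(\min\{n^2,\ n^{1-2/p}k^{1+2/p}/\eps^2\}/L\big).
\end{equation}
Let $U\in\RB^{n\times2k}$ hold the normalized indicators of $2k$ fixed disjoint sets of size $\lfloor n/(2k)\rfloor$. Let $G$ be symmetric with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. For a hidden rank-$k$ orthogonal projector $\Pi$ on $\RB^{2k}$, put
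\[
K^0=3I+G+\lambda UU^T,\qquad K=K^0+\gamma\,U\Pi U^T,\qquad \lambda=N^{1/p},\quad\gamma=C_1(\eps\lambda+N^{-1/2}).
\]
We first fix a small absolute constant $\xi>0$. We then take $C_1$ large in terms of $\xi$ and $p$. Finally, the hypotheses of the theorem let us make $\eps$, $1/\lambda$ and $\gamma/\lambda$ as small as needed. With probability at least $0.99$ we have $\|G\|\le3$, and then $K$ is SPSD. We work on this event.

\emph{Step 1: the top $2k$ eigenvalues of $K^0$ nearly coincide.} In an orthonormal basis beginning with $U$, the blocks $G_{11}$, $G_{21}$ and $G_{22}$ are independent. For $z>6$, let $R(z)=((z-3)I-G_{22})^{-1}$. The number of eigenvalues of $K^0$ above $z$ equals the number of positive eigenvalues of the Schur complement
\[
S(z)=(\lambda+3-z)I+G_{11}+G_{21}^TR(z)G_{21}.
\]
Let $z_0\ge\lambda+3$ solve $z_0=\lambda+3+\tr R(z_0)/n$. It depends only on $G_{22}$, and $\|R(z_0)\|\le1$.

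Given $G_{22}$, the matrix $S(z_0)$ has mean zero. The Hanson--Wright inequality and a $1/4$-net of the sphere in $\RB^{2k}$ \cite{Ve} give $\|S(z_0)\|\le\omega:=CN^{-1/2}$ with probability $0.99$. Since $S(z)+zI$ is nonincreasing, the top $2k$ eigenvalues of $K^0$ lie in $[z_0-\omega,z_0+\omega]$.

\emph{Step 2: the top eigenspace of $K$ reveals $\Pi$.} By the Davis--Kahan theorem, the projectors onto the top $2k$ eigenvectors of $K^0$ and of $K$ are both within $C/\lambda$ of $UU^T$. Project the range of $U\Pi$ onto the first of these eigenspaces, and evaluate the quadratic form of $K$ on the image. This gives
\[
\lambda_k-\lambda_1(K^0)\ge\gamma(1-C/\lambda)-2\omega\ge(1-\xi^2)\gamma .
\]
Since $\lambda_{k+1}\le\lambda_1(K^0)$, we get $\lambda_k-\lambda_{k+1}\ge\gamma/2$. Also, each unit vector $u$ in the top $k$-dimensional eigenspace of $K$ has $u^TU\Pi U^Tu\ge1-\xi^2$. So the projector $P_k$ onto this eigenspace satisfies $\|P_k-U\Pi U^T\|_F\le\xi\sqrt{2k}$.

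\emph{Step 3: a good approximation reveals $\Pi$.} The top $2k$ eigenvalues of $K$ lie in $[\lambda,(1+\xi)\lambda]$, and the others lie in $[0,6]$. Thus $\|K\|_p^p\le C_pk\lambda^p$. Let $V$ hold the top $2k$ eigenvectors, and put $\Lambda=V^TKV$.

Suppose $B$ is a successful output, and put $B_1=V^TBV$. On the complement of $V$, a matrix of rank $k$ reduces the $p$-th power of the norm by at most $6^pk$. So pinching gives
\[
\|\Lambda-B_1\|_p^p\le\sum_{i=k+1}^{2k}\lambda_i^p+C_p\,\eps_1k\lambda^p,\qquad\eps_1=\eps+1/N .
\]
Let $P$ be a rank-$k$ orthogonal projector with $PB_1=B_1$. McCarthy's inequality \cite{Mc} states that $\tr(A+A')^{p/2}\ge\tr A^{p/2}+\tr A'^{p/2}$ for $A,A'\succeq0$ and $p\ge2$. It gives
\[
\|\Lambda-B_1\|_p^p\ge\|(I-P)\Lambda(I-P)\|_p^p+\|P\Lambda-B_1\|_p^p .
\]
By interlacing, the $k$ nonzero eigenvalues of $(I-P)\Lambda(I-P)$ are at least $\lambda_{k+1},\dots,\lambda_{2k}$ respectively. With $P^\circ=\diag(I_k,0)$, their total excess is $\tr((P^\circ-P)\Lambda)\ge\frac\gamma4\|P-P^\circ\|_F^2$. Hence
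\[
\tfrac14\lambda^{p-1}\gamma\,\|P-P^\circ\|_F^2+\|P\Lambda-B_1\|_p^p\le C_p\,\eps_1k\lambda^p .
\]
Since $\eps_1\lambda\le\gamma/C_1$, we obtain $\|P-P^\circ\|_F\le\xi\sqrt k$. Since $P\Lambda-B_1$ has rank at most $k$ and $\eps_1$ is small, we obtain $\|P\Lambda-B_1\|_F\le\xi\lambda\sqrt k$. Therefore
\[
\|VV^TBVV^T/\lambda-P_k\|_F\le3\xi\sqrt k .
\]
Finally, $\|B\|_F\le k^{1/2-1/p}\|B\|_p\le C_p\lambda\sqrt k$. So replacing $VV^T$ by $UU^T$ changes the left side by at most $C_p\sqrt k/\lambda\le\xi\sqrt k$. Together with Step~2, this gives
\begin{equation}\label{eq:decode}
\|U^TBU/\lambda-\Pi\|_F\le6\xi\sqrt k .
\end{equation}

\emph{Step 4: each entry carries little information.} Draw $\Pi$ uniformly, conditioned on all entries of $\Pi-I/2$ being at most $C\sqrt{L/k}$ in absolute value. By concentration on the sphere, this condition has probability at least $1/2$.

For $0<a<1$, the rank-$k$ projectors on $\RB^{2k}$ contain a set of at least $(Ca)^{-k^2}$ points with pairwise Frobenius distance at least $a\sqrt k$ \cite{Sz}. By invariance, any ball of radius $6\xi\sqrt k$ has prior mass at most $2(C\xi)^{k^2}$. This is at most $e^{-10k^2}$ for small $\xi$.

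The estimate \eqref{eq:decode} holds with probability greater than $1/2$. Let $\mathcal I$ be the mutual information between $\Pi$ and the transcript. Fano's inequality gives $1/2\le(\mathcal I+\ln2)/(10k^2)$, so $\mathcal I\ge4k^2$.

Now compare the transcript with the one obtained when $\Pi$ is replaced by $I/2$. Given $\Pi$, each new entry is an independent Gaussian of variance at least $1/n$. Its mean changes by at most $\gamma(4k/n)\,C\sqrt{L/k}$. The chain rule for relative entropy gives $\mathcal I\le CQ\gamma^2kL/n$. Hence $Q\ge nk/(C\gamma^2L)$, which is \eqref{eq:second}. \qed

\section{Proof of Theorem~\ref{thm:ui}}\label{app:ui}

Let $\rho=\Phi(K-K_k)$. For $k\le m\le n-k$ we have $\lambda_{k+m}\phi(m)\le\rho$, and therefore
\[
\lambda_{k+m}^2\,\phi(k)^2\le\rho^2s_\Phi/m .
\]
Take $c=s\ge2k$. Summing over $m$ gives $\delta_*\phi(k)\lesssim\rho\sqrt{s_\Phi/s}$. By Theorem~\ref{thm:main}(1), some $s=\tO(s_\Phi/\eps^2)$ suffices. If this value exceeds $n$, we read all of $K$.

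For the lower bound, apply Lemma~\ref{lem:hard} with $\gamma=1/400$ and $PB=B$. The matrix $(I-P)UU^T(I-P)$ has rank at most $k$ and trace at least $k/2$. By majorization, its $\Phi$-norm is at least $\phi(k)/2$. Hence
\[
\Phi(K-B)\ge\Phi\big((I-P)K(I-P)\big)\ge\beta\phi(k)/4,\qquad\text{while}\qquad\rho\le\Phi(R).
\]
With $t=d=1$ we have $R=0$, so $\Omega(nk)$ entries are necessary.

Next let $m$ attain the maximum in $s_\Phi$, and put
\[
t=\lceil17\phi(m)/\phi(k)\rceil,\qquad d=\lfloor m/(CLkt)\rfloor .
\]
If $d=0$, then $s_\Phi=O(kL)$, and the bound $\Omega(nk)$ is enough. Otherwise $\rho\le2\beta\phi(m)/t<\beta\phi(k)/8$, so the output misses the optimum by more than a factor two. A successful algorithm must therefore read $\Omega(nkd/t)=\Omega(ns_\Phi/L)$ entries. \qed

\end{document}
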